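\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\an}{\mathsf a}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\widetilde\rho}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\paragraph{#1}}

\title{Best separable state with polynomially small error\\ in subexponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $h_{\Sep}(Q)$ be the largest probability with which a product state on $\C^d\otimes\C^d$ passes a measurement $Q$. We show that for every $\eta>0$ there is a $\gamma>0$ such that $h_{\Sep}(Q)$ can be approximated to additive error $d^{-\gamma}$ in deterministic time $\exp(O(d^\eta))$. No assumption is made on $Q$. The best previous bound was $\exp(\widetilde O(\sqrt d/a))$ for error $a$. Since every fixed inverse-polynomial error is NP-hard, this locates the onset of hardness: under the Exponential Time Hypothesis, error $d^{-\beta+o(1)}$ is achievable in subexponential time exactly when $\beta=0$. The same bounds hold for computing the trace distance to the separable states. It also follows that NP has no $\mathrm{QMA}(2)$ protocol with logarithmic-size proofs and gap $n^{-o(1)}$, unless NP has subexponential-time quantum algorithms.

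The algorithm is a recursive cutting-plane method whose constraints depend on $Q$. It therefore lies outside the semidefinite model in which Gharibian, Hecht, and Rudolph prove lower bounds. Its main ingredient is a dichotomy for bosonic states on $d^{O(\eta)}$ copies. After conditioning, such a state either lives in low dimension, or has many approximate one-body symmetries, or is detected by an explicit entanglement witness built from its Petz recovery map.
\end{abstract}

\section{Introduction}

How accurately can one optimize over unentangled states before the task becomes intractable? For $0\preceq Q\preceq I$ on $\C^d\otimes\C^d$, put
\[
h_{\Sep}(Q)=\max_{\|u\|=\|v\|=1}\ip{u\otimes v}{Q(u\otimes v)} .
\]
Approximating this number to additive error $a$ is the \emph{best separable state} problem. It is the problem of evaluating a $\mathrm{QMA}(2)$ verifier whose two proofs have $\log_2d$ qubits each. It is also equivalent to a range of problems about tensor norms, channels and mean-field Hamiltonians~\cite{HM}.

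\para{Previous work.}
The problem is NP-hard for $a=1/\poly(d)$~\cite{Gur,Gha,BT}. For constant $a$, the Exponential Time Hypothesis (ETH) gives only a quasipolynomial lower bound~\cite{HM}. Quasipolynomial algorithms are known for one-way LOCC measurements~\cite{BCY}, and the underlying de Finetti theorems were recently extended to general LOCC~\cite{LOCC}. For unrestricted $Q$, Barak, Kothari, and Steurer~\cite{BKS} obtained time $\exp(\widetilde O(\sqrt d))$ under the promise of perfect completeness; see also~\cite{Argmax,AHR}. Jeronimo, Wu, and Xu~\cite{JWX} removed the promise, with running time $\exp(\widetilde O(\sqrt d/a))$. Their de Finetti bound is tight, so the bosonic extension hierarchy that they use cannot do better.

Lower bounds for general semidefinite programs (SDPs) were initiated by Harrow, Natarajan, and Wu~\cite{HNW}. Gharibian, Hecht, and Rudolph (GHR)~\cite{GHR} showed that an SDP with one feasible region for all $Q$ has size $d^{\Omega(a^{-1/3})}$ throughout a polynomial range of errors. This is exponential in a power of $d$ precisely when $a$ is polynomially small. They ask whether such a bound persists at constant error. They also point out that their model leaves room for algorithms that rebuild their constraints for each objective.

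\para{Our results.}
We give an algorithm of this second kind. It shows that, for the computational problem, polynomially small error is the true threshold.

\begin{theorem}[Subexponential time at polynomially small error]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eta<1$ and $\gamma=2^{-C/\eta^2}$. Given $0\preceq Q\preceq I$ on $\C^d\otimes\C^d$, a deterministic algorithm finds unit vectors $u,v$ with
\[
\ip{u\otimes v}{Q(u\otimes v)}\ge h_{\Sep}(Q)-d^{-\gamma}
\]
in time $\exp(O_\eta(d^\eta))$, up to a factor polynomial in the input length.
\end{theorem}

Call a problem \emph{subexponential} if it can be solved in time $\exp(O_\eta(d^\eta))$ for every $\eta>0$.

\begin{corollary}[The accuracy threshold]\label{cor:threshold}
Best separable state with error $d^{-\beta+o(1)}$ is subexponential if $\beta=0$ and NP-hard if $\beta>0$. Under ETH, it is subexponential if and only if $\beta=0$.
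\end{corollary}

\begin{corollary}[Separability in trace distance]\label{cor:trace}
Given a state on $\C^d\otimes\C^d$, one can find, in the time of Theorem~\ref{thm:main}, a separable state whose trace distance from it is within $O(d^{-\gamma})$ of the minimum.
\end{corollary}

\begin{corollary}[Logarithmic-size proofs]\label{cor:qma}
Suppose 3SAT has a $\mathrm{QMA}(2)$ protocol with proofs of $O(\log n)$ qubits and promise gap $n^{-o(1)}$. Then 3SAT has bounded-error quantum algorithms running in time $\exp(O(n^\eta))$ for every $\eta>0$.
\end{corollary}

Thus the inverse-polynomial gap of the Blier--Tapp protocol~\cite{BT} is necessary, unless NP has such algorithms. Small gaps cannot be reached by amplifying to a constant gap first: repetition raises $d$ to the power $\poly(1/a)$, which destroys any subexponential bound long before $a=d^{-\gamma}$.

\para{Techniques.}
It suffices to maximize a quartic form $f(x)=\ip{x^{\otimes2}}{Qx^{\otimes2}}$ over unit vectors. We relax $x^{\otimes D}$ to a bosonic state $\rho$ on $D=d^{O(\eta)}$ copies, and we remove spurious $\rho$ by cutting planes. The cuts come from two sources.

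The first is second-order optimality. We penalize $f$ by $\kappa\ip x{Vx}$, where $V=-\log\rho_1$. If the penalized objective has many flat directions, a small move along one of them lowers the entropy at no cost. The algorithm tries a short list of perturbations of $V$ recursively, each with a slightly higher target value. If all of them are refuted, then true near-maximizers have no such flat directions, and this is a valid inequality. It is violated whenever $\rho$ has many approximate one-body symmetries. We call such $\rho$ \emph{soft}.

The second source handles states that are not soft. The Petz map that recovers one more copy of $\rho$ acts as a cloner. By the chain rule, at some scale it disturbs only $O(1/\eta)$ copies. Our witness tests whether it behaves this well on $x^{\otimes n}$. Suppose some unit vector $x$ passes. Cloning it $L$ times gives a purification of $\rho_L$ in the Fock space of excitations above $x$. We find a small cluster of excitations that is entangled with one clone and cannot be split further. Such a cluster behaves as a single boson, and rotating it produces the symmetries that make $\rho$ soft. So if $\rho$ is not soft, no $x$ passes. The delicate point is that later clonings must not erase the cluster. Ordinary recovery bounds are just too weak to show this, and Lemma~\ref{lem:real} gains the missing power by observing that recovery errors are nearly additive.

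Several ingredients are borrowed. Choosing a scale by the chain rule follows~\cite{BCY}, and conditioning to remove correlations follows~\cite{BRS,BH}. Local optimality conditions are used for rounding, in a different way, in~\cite{Argmax,JWX}. Lemma~\ref{lem:petz} is a variant of the stability theorems for the Petz map in~\cite{FR,JRSWW,CV,GW}. The excitation Fock space is that of~\cite{LNSS}, and Lemma~\ref{lem:wick} is in the spirit of Yang's bounds~\cite{Yang}.

\para{Open questions.}
Our cuts depend on $Q$, so we do not settle GHR's question about SDP size. We do show that a positive answer would reflect a limitation of the model and not hardness of the problem. We also do not obtain quasipolynomial time, which would place $\mathrm{QMA}(2)$ in EXP. Finally, can $\gamma$ be taken polynomial in $\eta$?

\para{Generative AI disclosure.}
This paper was written by an AI system. The proofs have not been machine-checked.

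\para{Organization.}
Section~\ref{sec:prelim} fixes notation and proves two general estimates. Section~\ref{sec:dec} describes the conditioning. Sections~\ref{sec:witness} and~\ref{sec:soft} construct the two kinds of cuts. Section~\ref{sec:alg} gives the algorithm and proves the corollaries.

\section{Preliminaries}\label{sec:prelim}

Fix $0<\eta<1/100$. Constants $C,c$ and those in $O(\cdot)$ may depend on $\eta$, except that the constant in $d^{O(\eta)}$ is absolute. We assume that $d$ is large, and \emph{efficient} means time $\exp(d^{O(\eta)})$. Logarithms are natural. Put
\[
\ell=\log d,\quad \eps=d^{-\gamma},\quad \kappa=\eps/\ell,\quad s=d^{-\eta},\quad g=s^{12},\quad m=\lceil5d^{2\eta}\rceil,
\]
where $\gamma=2^{-O(1/\eta^2)}$, with an absolute implied constant, is fixed in Section~\ref{sec:cluster}.

\subsection{Bosonic states}

Let $H=\C^d$, let $S^n\subseteq H^{\otimes n}$ be the symmetric subspace with projector $\Pi_n$, and write $x^n=x^{\otimes n}$. A \emph{bosonic state} $\rho$ is a state on some $S^D$, and $\rho_n$ is its marginal on $n$ copies. We identify a Hermitian operator $Z$ on $S^n$ with the function $Z(x)=\ip{x^n}{Zx^n}$ on unit vectors, and we write $\rho[Z]=\Tr Z\rho_n$. An \emph{event} is an operator $0\preceq E\preceq I$ on some of the copies. The state of the other copies conditioned on $E$ is again bosonic and is denoted $\rho^E$.

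For a state $\varrho$, let $\|Y\|_\varrho^2=\Tr\varrho^{1/2}Y^*\varrho^{1/2}Y$. If a unit vector $\psi$ has marginals $\varrho$ and $\varrho'$, then Cauchy--Schwarz, in the Schmidt basis for the second inequality, gives
\begin{equation}\label{eq:kms}
\|Y\|_\varrho^2\le\|Y\varrho^{1/2}\|_2\,\|Y^*\varrho^{1/2}\|_2,
\qquad
|\ip\psi{(Y\otimes Y')\psi}|\le\|Y\|_\varrho\|Y'\|_{\varrho'} .
\end{equation}
For a state $\varrho$ on $L$ copies and an operator $G$ on $H$, put $\widehat G=\sum_{i=1}^LG_i$ and
\[
q(\varrho)=\max\bigl\{\E\|\widehat G\|_\varrho^2:\ G\text{ random Hermitian},\ \E G^2\preceq I,\ \|\E\,G\otimes G\|\le L^{-2}\bigr\}.
\]
This is an SDP in the second moments of $G$. It is unchanged by complex conjugation of $\varrho$. The Powers--St\o rmer inequality gives $|q(\varrho)-q(\varrho')|\le2L^2\|\varrho-\varrho'\|_1^{1/2}$.

\begin{definition}
A bosonic state $\rho$ on at least $2m$ copies is
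\begin{itemize}
\item \emph{decorrelated} if $\|\rho^E_m-\rho_m\|_1\le1/m$ for every event $E$ on $m$ copies with $\rho[E]\ge e^{-m^2}$;
\item \emph{spread} if $\Tr P\rho_1\ge\eps$, where $P$ projects onto the eigenvalues of $\rho_1$ that are at most $d^{-\eta}$;
\item \emph{soft} if $q(\rho_L)\ge L^{0.99}$ for some integer $L$ with $\eps^{-1000}\le L\le d^{\eta/100}$.
\end{itemize}
\end{definition}

\subsection{Excitations and Wick's formula}

Fix a unit vector $x$, let $T=x^\perp$, and let $\F=\bigoplus_j\mathrm{Sym}^jT$ be the Fock space with vacuum $\mathbf 0$. We call the tensor factors \emph{legs}, and $\mathbf 1_{\le N}$ projects onto at most $N$ legs. Padding with copies of $x$, symmetrizing and normalizing identifies $\mathbf 1_{\le n}\F$ isometrically with $S^n$. Let
\[
\an_i=\sum_{t_1,\dots,t_i} e_{t_1}\otimes\dots\otimes e_{t_i}\otimes a_{t_1}\cdots a_{t_i}:\ \F\to T^{\otimes i}\otimes\F,
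\]
where the $a_t$ are annihilation operators for an orthonormal basis $(e_t)$ of $T$. Thus $\|\an_1\chi\|^2$ is the mean number of legs. Vectors may carry extra registers, which we often suppress.

We use two elementary facts. First, applying $I-xx^*$ to one copy of $\chi\in S^n$ gives $n^{-1/2}\an_1\chi$. Second, suppose $\chi\in S^{n_1}$ has exactly $j=O(1)$ legs and $n_1/5\le n\le n_1$. Viewed in $S^n\otimes S^{n_1-n}$, it is the orthogonal sum
\begin{equation}\label{eq:split}
\chi=\sum_{i\le j}\beta_i\,\an_i\chi,\qquad \beta_0\ge c,\qquad 1-\beta_0,\ \beta_1^2,\dots,\beta_j^2=O\Bigl(\frac{n_1-n}{n_1}\Bigr),
\end{equation}
where the $i$ extracted legs lie in the second factor. The scalars $\beta_i$ depend only on $i,j,n,n_1$.

\begin{lemma}[Two Wick estimates]\label{lem:wick}
Let $i=O(1)$ and $N\ge1$.
\begin{enumerate}
\item[(a)] Let $\Phi\in E\otimes T^{\otimes i}$ be a unit vector whose marginal on every nonempty set of legs has norm at most $\zeta$. Let $\Phi^s$ be its symmetrization over the legs. For $0\le r\le i$, let $\mathsf D_r\varphi=\an_r^*(\Phi^s\otimes\varphi)$, which moves $r$ legs into $\F$. If $\varphi$ has at most $N$ legs, then
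\[
\|\mathsf D_r\varphi\|^2=\bigl(r!\,\|\Phi^s\|^2+O(\zeta N^i)\bigr)\|\varphi\|^2 .
\]
\item[(b)] Let $\alpha\in T^{\otimes i}$ be a unit vector whose marginal on every nonempty proper set of legs has norm at most $\zeta$. Then $\|\langle\alpha|\an_i\mathbf 1_{\le N}\|^2\le CN(1+\zeta N^i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The norm of a marginal is the squared norm of a flattening, so symmetrization preserves the hypotheses. Let $\Phi_h$ be the $h$-leg marginal of $\Phi^s$. The commutation relations give
\[
\|\mathsf D_r\varphi\|^2=\sum_{h=0}^r\binom rh^2(r-h)!\,\ip{\an_h\varphi}{\Phi_h\an_h\varphi},
\]
and $\|\an_h\varphi\|^2\le N^h\|\varphi\|^2$. This proves (a). For (b), put $B=\langle\alpha|\an_i$ and take $r=i$. The term $h=i$ is $\|B\varphi\|^2$, so $\|B^*\varphi\|^2\le\|B\varphi\|^2+C(1+\zeta N^i)\|\varphi\|^2$. The norm of $B$ on $n+i$ legs equals the norm of $B^*$ on $n$ legs, and induction on $n$ finishes the proof.
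\end{proof}

\subsection{Stability of the Petz map}

Throughout, $z=\frac12+\mathrm it$ with $|t|\le1$, and powers are taken on the support.

\begin{lemma}[Recovery]\label{lem:petz}
Let $\sigma$ be a state on $X\otimes Y$, and let $\tau\succeq0$ and $\Lambda\ge2$ satisfy $\sigma\preceq\Lambda\tau$ and $\Tr\tau\le\Lambda$. Let $P$ be a projector on $X$ that commutes with $\tau$, and put $p=\Tr P\sigma$. Define $\mathcal D=\Tr P\sigma(\log\sigma-\log\tau)$, define $\mathcal D_X$ in the same way from the marginals on $X$, and let
\[
e(t)=\bigl\|\tau^z\tau_X^{-z}P\sigma_X^z-P\sigma^z\bigr\|_2^2 .
\]
Then $|\mathcal D|\le p\log(\Lambda/p)$ and, with absolute constants,
\[
\int_{-1}^1e(t)\,dt\le C(\mathcal D-\mathcal D_X),\qquad e(t)\le C(\mathcal D-\mathcal D_X)\log\Lambda+C/\Lambda .
\]
\end{lemma}

\begin{proof}
On operators with range in the support of $\tau$, let $\Delta W=\tau^{-1}W\sigma$, and put $\xi=P\tau^{1/2}$. Then $\ip\xi{\Delta\xi}=p$, both $\|\xi\|^2$ and $\|\Delta\xi\|^2$ are at most $\Lambda$, and $\mathcal D=\ip\xi{\Delta\log\Delta\,\xi}$. Jensen's inequality gives the bound on $|\mathcal D|$.

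Define $\Delta_X$ and $\xi_X$ from the marginals. The isometry $\mathcal VW=\tau^{1/2}\tau_X^{-1/2}W$ satisfies $\mathcal V\xi_X=\xi$ and $\mathcal V^*\Delta\mathcal V\preceq\Delta_X$. Put $w_\lambda=(\lambda+\Delta)^{-1}\xi-\mathcal V(\lambda+\Delta_X)^{-1}\xi_X$. Expanding the middle term below gives
\[
\lambda\|w_\lambda\|^2\le\ip{w_\lambda}{(\lambda+\Delta)w_\lambda}\le\ip\xi{(\lambda+\Delta)^{-1}\xi}-\ip{\xi_X}{(\lambda+\Delta_X)^{-1}\xi_X}.
\]
Since $y\log y=\int_0^\infty(\frac y{1+\lambda}-1+\frac\lambda{\lambda+y})\,d\lambda$, we get $\int\lambda^2\|w_\lambda\|^2d\lambda\le\mathcal D-\mathcal D_X$. The integral formula for $y^z$ gives
\[
e(t)^{1/2}=\|\Delta^z\xi-\mathcal V\Delta_X^z\xi_X\|=\frac{|\sin\pi z|}\pi\Bigl\|\int_0^\infty\lambda^zw_\lambda\,d\lambda\Bigr\|.
\]
Plancherel's theorem in the variable $\log\lambda$ proves the averaged bound. For the pointwise bound, apply Cauchy--Schwarz on $[\Lambda^{-2},\Lambda^2]$, and use $\|\lambda w_\lambda\|\le2\sqrt\Lambda\min\{1,1/\lambda\}$ elsewhere.
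\end{proof}

\section{Conditioning until correlations disappear}\label{sec:dec}

We need decorrelation against \emph{all} events, although we can search only a few. The proof passes from a rare event to a large eigenvalue, as in the Gromov--Milman argument for concentration, and then returns to an event by Ibragimov's mixing inequality.

\begin{proposition}\label{prop:dec}
There is a $D=\poly(m)$ such that, given a state on $S^D$, one can efficiently find an event of probability at least $e^{-\poly(m)}$ that leaves at least $2m$ copies and whose conditional state is decorrelated.
\end{proposition}

\begin{proof}
Measuring one observable on disjoint blocks of copies gives exchangeable outcomes. By Hoeffding's inequality for sampling without replacement, if the outcomes lie in $[0,1]$, then the means of two disjoint groups of $n$ blocks differ by more than $w$ with probability at most $2e^{-nw^2/2}$. Put $R=m^2$, $w=1/(400mR)$, $n=\lceil20R/w^2\rceil$, $N=nm$, $\xi=e^{-2R}d^{-N}$ and $\xi'=\xi d^{-N}/100$.

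\para{Step 1: finding an informative event.}
Suppose $\rho$ is not decorrelated. We find an event $b$ on $N$ copies with
\begin{equation}\label{eq:informative}
\rho[b]\ge\xi',\qquad\|\rho^b_N-\rho_N\|_1\ge1/200 .
\end{equation}
Some projector on $m$ copies has a mean $\mu$ that increases by $1/(2m)$ under an event of probability at least $e^{-R}$. Let $\bar y$ be its empirical mean over $n$ blocks. By Markov's inequality, both $\bar y\ge\mu+\frac1{4m}$ and $\bar y\le\mu+\frac1{8m}$ have probability at least $e^{-2R}$. Let $u_0$ be the midpoint of these two thresholds. By symmetry, assume $\Pr[\bar y>u_0]\le1/2$. Since $0.9^{24R}<e^{-2R}$, one of the first $24R$ steps of length $w$ from $u_0$ starts at a point $u$ with
\[
\Pr[\bar y>u+w]\ge0.9p,\qquad p:=\Pr[\bar y>u]\in[e^{-2R},1/2].
\]
The event $\bar y>u$ therefore occurs in both of two disjoint groups with probability at least $0.8p$. Its two indicators have covariance at least $0.3p$.

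Now maximize $\Tr(Y\otimes Y)(\rho_{2N}-\rho_N\otimes\rho_N)$ over Hermitian $Y$ with $\Tr(\rho_N+\xi I)Y^2\le1$. This is an eigenvalue problem. The event above, divided by $\sqrt{2p}$, shows that the value is at least $0.15$. Measure both groups in an eigenbasis $\{b\}$ of the maximizer, with eigenvalues $y_b$. The value is then
\[
\sum_bp_by_b\sum_{b'}(p_{b'|b}-p_{b'})y_{b'}.
\]
Since $y_b^2\le1/\xi$, the outcomes with $p_b<\xi'$ contribute at most $0.02$. If all other outcomes have $\|\rho^b_N-\rho_N\|_1\le\delta$, two applications of Cauchy--Schwarz bound their contribution by $\sqrt{2\delta}$. Hence some eigenvector $b$ satisfies \eqref{eq:informative}.

\para{Step 2: the entropy decreases.}
Let $c_1=10^{-7}$, $\sigma=(1-c_1)\rho_N+c_1d^{-N}I$ and $U=-\log\sigma$. Then $u:=\Tr U\rho_N\le S(\rho_N)+2c_1$, where $S$ is the von Neumann entropy. Measure $U$ on $\poly(m)$ blocks, and condition on an empirical mean of at most $u+c_1$. This has probability at least $1/\poly(m)$. Call the result $\rho'$. If we use enough blocks, Hoeffding's inequality shows that $U$ has mean at most $u+3c_1$ in $\rho'$, even after conditioning on any further event of probability at least $\xi'$.

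Run the search of Step 1 on $\rho'$. If it fails, $\rho'$ is decorrelated. Otherwise one of $\rho'_N$ and $(\rho')^b_N$ is at distance at least $1/400$ from $\sigma$ in trace norm. By Pinsker's inequality, its entropy is at most $u+3c_1-1/320000\le S(\rho_N)-c_1$. We repeat with that state. There are $O(N\ell)$ rounds, and each uses $\poly(m)$ copies.
\end{proof}

\section{The Petz cloner and an entanglement witness}\label{sec:witness}

\begin{theorem}[Witness for states that are not soft]\label{thm:witness}
Let $\rho$ be decorrelated and spread, but not soft. One can efficiently compute a Hermitian $Z$ with $\|Z\|\le\exp(d^{O(\eta)})$ such that $Z(x)\ge\rho[Z]+1$ for every unit vector $x$.
\end{theorem}

We construct $Z=Z_1+Z_2+Z_3$ with every $Z_i\succeq0$ and $\rho[Z]\le B-1$, where $B=C_0/\eta$ for an absolute constant $C_0$. Call a unit vector $x$ \emph{good} if $Z(x)<B$. We then show that the existence of a good vector forces $\rho$ to be soft. Put $M=\lceil8B\rceil$.

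\subsection{The cloner}

We first add a little noise. Let
\[
\mathcal C(\varrho)=\frac{\dim S^{m-M}}{\dim S^m}\,\Pi_m(I^{\otimes M}\otimes\varrho)\Pi_m
\]
be Werner's cloning channel~\cite{Wer}, and put
\[
\rho'=\tfrac12\mathcal C(\rho_{m-M})+\tfrac12\,\Pi_m/\dim S^m,\qquad \tr=(1-1/d)\rho_m+\rho'/d .
\]
Define the \emph{cloner} $J_n^k:S^n\to S^{n+k}\otimes\overline H^{\otimes k}$ by
\[
J_n^k\phi=\sum_e\tr_{n+k}^{\,z}\bigl(\tr_n^{\,-z}\phi\otimes e\bigr)\otimes\bar e ,
\]
where $e$ runs over an orthonormal basis of $H^{\otimes k}$. Write $J_n=J_n^1$, and call the factors $\overline H$ \emph{ancillas}. The map $J_n^k$ is an isometry, its output is symmetric in the ancillas, and $J_{n+k}^{k'}J_n^k=J_n^{k+k'}$. If matrices are read as vectors, with the ancillas as column indices of the new copies, then $J_n^k$ is left multiplication by $\tr_{n+k}^{\,z}\tr_n^{\,-z}$.

\para{The term $Z_1$: few copies are disturbed.}
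Let $P$ be the projector in the definition of ``spread'', and put $p=\Tr P\tr_1\ge\eps/2$. Let $\mathcal D_n$ be the quantity of Lemma~\ref{lem:petz} for $\sigma=\tr_{n+1}$ and $\tau=I\otimes\tr_n$, with $P$ acting on the first copy and $\Lambda=d$. Then $|\mathcal D_n|\le2p\ell$. Let $K$ maximize $\mathcal D_n-(8p/\eta)\log n$ over the integers in $[d^\eta,2d^{2\eta}]$. Comparison with the left endpoint gives $K\le d^{2\eta}$. Hence
\[
\mathcal D_{K+u}-\mathcal D_K\le8pu/(\eta K)\qquad(1\le u\le K).
\]
With $\overline P$ acting on the ancilla, define
\[
\zeta_u(x)=\bigl\|\overline P\bigl(J_{K+u}x^{K+u}-J_Kx^K\otimes x^u\bigr)\bigr\|^2,\qquad
Z_1=\frac Kp\Bigl(\zeta_1+\frac1\ell\sum_{u=1}^K\frac{\zeta_u}{u^2}\Bigr).
\]
Taking the adjoint of the matrix form shows that $\tr[\zeta_u]=e(-t)$ in Lemma~\ref{lem:petz}, where $Y$ consists of the last $u$ copies. The averaged bound of that lemma and $\rho_m\preceq2\tr$ give a $t$ with $\rho[Z_1]\le C_0/\eta-3$, for a suitable absolute $C_0$. We find such a $t$ by grid search and fix it.

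\para{The term $Z_2$: the clones have the right state.}
For $n\le m$, put $v_n=\tr_n^{\,-z}x^n$ and $Z_2(x)=\frac1{2m}\sum_{n=1}^m\ip{v_n}{\rho'_nv_n}$. Since $\rho_n\preceq2\tr_n$, we have $\rho[Z_2]\le1$.

The ancilla marginal of $J_n^kx^n$ is the complex conjugate of $\langle v_n|\tr_{n+k}|v_n\rangle$. For good $x$, the noise $\rho'$ contributes weight at most $2mB/d$ to this state. The rest is proportional to $\rho^E_k$, for the event $E=v_nv_n^*/\|v_n\|^2$. This event has probability at least $d^{-m-2}\ge e^{-m^2}$. Decorrelation therefore gives, for $n+k\le m$,
\begin{equation}\label{eq:marginal}
\text{the ancilla marginal of }J_n^kx^n\text{ is within }2/m\text{ of }\overline{\rho_k}\text{ in trace norm.}
\end{equation}

\subsection{The cloner preserves existing excitations}

Let $k\le d^{\eta/100}$ and $w=\lceil K^{4/5}\rceil$. For $n_1\le4K$, consider copies $0,\dots,n_1$ and put
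\[
\mathcal H=S^{n_1+1}\oplus(H\otimes S^{n_1}),\qquad\tau=\tr_{n_1+1}\oplus(I\otimes\tr_{n_1}).
\]
Let $F_n^k$ be $J_{n+1}^k$ applied to copies $0,\dots,n$. Let $\widetilde F_n^k$ be $J_n^k$ applied to copies $1,\dots,n$. Let $\Sigma_n$ be the symmetrizer of copies $0,\dots,n+k$.

\begin{lemma}\label{lem:real}
Let $\chi\oplus\chi'\in\mathcal H$ be a random unit vector with density operator $\sigma\preceq d^{5M}\tau$. The following inequalities hold in expectation.
\begin{enumerate}
\item[(i)] If $n_1=4K$, then $\sum_{n=K-1}^{3K}\|(F_n^k-\widetilde F_n^k)\chi\|^2\le Ck\ell^2$.
\item[(ii)] If $n_1=n_0+2w$ with $K\le n_0\le2K$, and $n$ is uniform in $[n_0,n_0+w)$, then
\[
\operatorname{Re}\E_n\bigl[\ip{\widetilde F_n^k\chi'}{F_n^k\chi}-\ip{\chi'}\chi\bigr]\le kK^{-0.595}\bigl(1+K\,\E_n\|\Sigma_n\chi'\|^2\bigr).
\]
\end{enumerate}
\end{lemma}

The point of (ii) is that its error is much smaller than $K^{-1/2}$, which is the amplitude for a given copy to be excited.

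\begin{proof}
View $\mathcal H$ inside $\C^2\otimes H^{\otimes(n_1+1)}$. Let $\sigma_n$ be the marginal of $\sigma$ on the qubit and copies $0,\dots,n$, and split $\sigma_n^z=\xi_n\oplus\xi_n'$ into its two row blocks. This is a purification of $\sigma_n$, so it may be used to compute the expectations. In particular, $\ip{\xi_n'}{\xi_n}=\E\ip{\chi'}\chi$ for every $n$.

Apply the pointwise bound of Lemma~\ref{lem:petz} with $P=I$ and $\Lambda=d^{5M+2}$. Do this once for the marginals of $\tau$, and once for $I_2\otimes I\otimes\tr_n$, which dominates them up to a factor $d$. The increments of $\mathcal D$ telescope. Hence, for every $h\ge1$, each of
\begin{equation}\label{eq:three}
\|F_n^h\xi_n-\xi_{n+h}\|^2,\qquad\|\widetilde F_n^h\xi'_n-\xi'_{n+h}\|^2,\qquad\|\widetilde F_n^h\xi_n-\xi_{n+h}\|^2
\end{equation}
sums to at most $Ch\ell^2$ over $n\le n_1-h$. The first and third of these prove (i).

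For (ii), put $\varsigma=C\ell^2/w$. Each term of \eqref{eq:three} then has mean at most $h\varsigma$ over any $w$ consecutive values of $n$. Define
\[
b_n^h=\ip{\widetilde F_n^h\xi_n'-\xi'_{n+h}}{\xi_{n+h}},\qquad\text{so that }|\E_nb_n^h|\le\sqrt{h\varsigma}\quad(h\le w).
\]
The first argument of $b_n^h$ equals $\sum_{i=1}^h\widetilde F_{n+i}^{h-i}(\widetilde F_{n+i-1}^1\xi'_{n+i-1}-\xi'_{n+i})$. In the $i$th summand, replace the second argument $\xi_{n+h}$ by $\widetilde F_{n+i}^{h-i}\xi_{n+i}$. By \eqref{eq:three}, this costs at most $\sqrt\varsigma\sqrt{h\varsigma}$ on average, and the summand becomes $b^1_{n+i-1}$. Since $\sum_n|b_n^1|^2\le w\varsigma$, shifting the window by at most $h$ changes $\E_nb_n^1$ by $O(\sqrt h\,\varsigma)$. Thus
\[
\E_nb_n^h=h\,\E_nb_n^1+O(h^{3/2}\varsigma).
\]
Taking $h=\lfloor\varsigma^{-1/2}\rfloor$ gives $|\E_nb_n^1|=O(\varsigma^{3/4})$. Taking $h=k$ then gives $|\E_nb_n^k|=O(k\varsigma^{3/4})$.

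Finally, put $e=F_n^k\xi_n-\xi_{n+k}$ and $e'=\widetilde F_n^k\xi_n'-\xi'_{n+k}$. The bracket in (ii) has expectation $b_n^k+\ip{e'}e+\ip{\xi'_{n+k}}e$. The second term has mean at most $k\varsigma$ in absolute value. Since $e$ is symmetric in copies $0,\dots,n+k$, the third is at most $\|\Sigma_n\xi'_{n+k}\|\,\|e\|$. As $\varsigma^{3/4}=K^{-0.6+o(1)}$, this proves (ii).
\end{proof}

\para{The term $Z_3$.}
There are at most $d$ inequalities in Lemma~\ref{lem:real}. Each says that $\Tr\mathcal B\sigma\le0$ for all states $\sigma\preceq d^{5M}\tau$, where $\mathcal B$ is explicit and $\|\mathcal B\|\le d$. SDP duality gives $\mu\le0$ and $\Delta_{\mathcal B}\succeq0$ with
\[
\mathcal B\preceq\mu I+\Delta_{\mathcal B},\qquad \mu+d^{5M}\Tr\Delta_{\mathcal B}\tau\le0 .
\]
Testing the first relation on $\tau/\Tr\tau$ gives $\mu\ge-d-\Tr\Delta_{\mathcal B}\tau$. Hence $\Tr\Delta_{\mathcal B}\tau\le2d^{1-5M}$.

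Define $\tau^x$ like $\tau$, with $\mathcal C((xx^*)^{\otimes(m-M)})$ in place of $\tr$, and put
\[
Z_3(x)=d^{3M}\sum_{\mathcal B}\Tr\Delta_{\mathcal B}\tau^x .
\]
Since $\mathcal C(\rho_{m-M})\preceq2d\,\tr$, we have $\rho[Z_3]\le1$. This completes the construction of $Z$, and its norm is as claimed.

On the sectors with at most $M$ legs, $\mathcal C((xx^*)^{\otimes(m-M)})$ is at least $d^{-M}m^{-M}$. Passing to a marginal loses at most another factor $m^M$. Thus the marginal on $\mathcal H$ of any unit vector with at most $M$ legs in each symmetric factor is at most $d^{2M}\tau^x$. So if $x$ is good, \emph{every} such vector satisfies the inequalities of Lemma~\ref{lem:real}, up to an additive error $1/d$.

From now on fix a good $x$, and regard $J_n^k$ as a map on its Fock space.

\begin{lemma}[Locality]\label{lem:local}
Let $\chi\in\F\otimes E$ and $\chi'\in T\otimes\F\otimes E$ have norm $O(1)$. Suppose each has a definite number of legs in $\F$, at most $M$. Then
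\begin{enumerate}
\item[(a)] $\sum_{n=K}^{3K}\|\an_1J_n^k\chi\|^2\le CKk\ell^2$;
\item[(b)] if $n$ is uniform in an interval of $[K,2K]$ whose length is a multiple of $w$, then
\[
\bigl|\E_n\ip{J_n^k\chi'}{\an_1J_{n+1}^k\chi}-\ip{\chi'}{\an_1\chi}\bigr|\le kK^{-1/11}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), place $\chi$ in $S^{4K+1}$, apply Lemma~\ref{lem:real}(i), and keep only the term $i=0$ of \eqref{eq:split}. This shows that $\sum_n\|(F_n^k-\widetilde F_n^k)\chi\|^2\le Ck\ell^2$ also holds when $\chi$ is placed in $S^{n+1}$ for each $n$. Now $\widetilde F_n^k$ does not act on copy $0$. Applying $I-xx^*$ to that copy gives
\[
\|\an_1J_{n+1}^k\chi\|\le C\|\an_1\chi\|+C\sqrt K\,\|(F_n^k-\widetilde F_n^k)\chi\|,
\]
which proves (a).

For (b), we may assume that the interval has length $w$. Place $\chi$ in $S^{n_1+1}$ and $\chi'$ in $H\otimes S^{n_1}$. Copy $0$ of $\chi'$ is excited, and at most $M+1$ copies are excited in all. Hence $K\|\Sigma_n\chi'\|^2=O(1)$. Apply Lemma~\ref{lem:real}(ii), with $\chi'$ multiplied by an arbitrary phase, and multiply by $\sqrt{n_1+1}$. We obtain
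\[
\bigl|\sqrt{n_1+1}\;\E_n\ip{\widetilde F_n^k\chi'}{F_n^k\chi}-\ip{\chi'}{\an_1\chi}\bigr|\le CkK^{-0.095}.
\]
By \eqref{eq:split}, $\sqrt{n_1+1}\ip{\widetilde F_n^k\chi'}{F_n^k\chi}$ is a combination of the $O(1)$ numbers $\ip{J_n^k\an_i\chi'}{\an_1J_{n+1}^k\an_i\chi}$. The coefficient is $1+O(w/K)$ for $i=0$ and $O(w/K)$ otherwise. By (a), each number has mean absolute value $O(\ell\sqrt{kK/w})$. The corrections therefore total $O(\ell\sqrt k\,K^{-1/10})$.
\end{proof}

\subsection{An indecomposable cluster}\label{sec:cluster}

Call a projector $\Gamma$ of rank $\nu$ on $T^{\otimes i}$ \emph{$\zeta$-indecomposable} if $\nu\ge1/\zeta$ and
\begin{equation}\label{eq:indec}
\Tr\Gamma(\Gamma'\otimes\Gamma'')\le\zeta\sqrt{\nu\nu'\nu''}
\end{equation}
for every split of the legs into two nonempty sets and all projectors $\Gamma',\Gamma''$ on these sets, of ranks $\nu',\nu''$.

\begin{lemma}\label{lem:indec}
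Let $\Gamma$ be $\zeta$-indecomposable, and let $\Phi\in T^{\otimes i}\otimes\overline T^{\otimes i}$ be the unit vector $\Gamma/\sqrt\nu$. Its marginal on any nonempty set of the first $i$ legs has norm at most $\zeta$. Its marginal on any nonempty proper set of the $2i$ legs has norm at most $C\ell\zeta$.
\end{lemma}

\begin{proof}
For all of the first $i$ legs, the norm is $1/\nu$. For a proper subset of them and a unit vector $y$, let $\Gamma'=yy^*$, and let $\Gamma''$ project onto the support of $\langle y|\Gamma|y\rangle$. Then $\nu''\le\nu$, and \eqref{eq:indec} gives the first claim.

A PSD matrix $W$ of size at most $d^M$ is the integral of its spectral projectors, and the corresponding integral of the square root of the rank is at most $C\sqrt\ell\,\|W\|_2$. So \eqref{eq:indec} gives $\Tr\Gamma(W'\otimes W'')\le C\ell\zeta\sqrt\nu$ for PSD matrices of unit Hilbert--Schmidt norm.

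Across a split of the $2i$ legs, a product unit vector is a matrix $W$ on $T^{\otimes i}$ with $\|W\|_2=1$. Moreover, $|W|$ and $|W^*|$ are tensor products across the induced splits of the input and output legs. By polar decomposition,
\[
|\Tr\Gamma W|^2\le\Tr\Gamma|W|\cdot\Tr\Gamma|W^*|,
\]
and each factor is at most $\sqrt\nu$. If either induced split is nontrivial, the product is at most $C\ell\zeta\nu$. Otherwise $W$ has rank one, and the product is at most $1\le\zeta\nu$.
\end{proof}

We now find such a projector in the output of a single cloning. By \eqref{eq:marginal}, the vector $\overline PJ_{K+1}\mathbf 0$ has squared norm at least $0.9p$, and its ancilla marginal has norm at most $2d^{-\eta}$. Moreover,
\[
\|\an_1\overline PJ_{K+1}\mathbf 0\|^2\le(K+2)\zeta_1(x)\le2Bp,
\]
so the part with more than $M$ legs has weight at most $p/4$. Hence for some $j\le M$, the $j$-leg component $\Psi\in T^{\otimes j}\otimes\overline H$ has $\|\Psi\|^2\ge c\eps$. Let $\Omega$ be the square root of its marginal on $T^{\otimes j}$. There is a partial isometry $\mathcal U=\mathcal U\overline P$ from the ancilla to $\overline T^{\otimes j}$ such that $\mathcal U\Psi=\Omega$, read as a vector.

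Put $A=2001\cdot4^{M+2}(2M+2)$. Fix $\gamma=2^{-O(1/\eta^2)}$ so small that
\begin{equation}\label{eq:gamma}
\gamma\,(2A+3)^{M+1}\le\eta\,2^{-M}/100 .
\end{equation}

\begin{lemma}[Cluster]\label{lem:cluster}
There are $\delta\le\eps$ with $\delta^{-A}\le d^{\eta/100}$, an integer $1\le i\le j$, a $\delta^A$-indecomposable projector $\Gamma$ of rank $\nu$ on $T^{\otimes i}$, and a PSD matrix $Y$ on $T^{\otimes(j-i)}$ with $\|Y\|_2=1$, such that $\Tr\Omega(\Gamma\otimes Y)\ge\delta\sqrt\nu$.
\end{lemma}

\begin{proof}
For a given $Y$, let $\xi$ be the partial trace of $\Omega(I\otimes Y)$ over the last $j-i$ legs. It is PSD, and $\|\xi\|_2\le1$. After $h$ steps we maintain
\[
\xi\succeq\delta_h\Gamma/\sqrt\nu,\qquad\nu\ge\delta_h^4\,d^{\eta2^{-h}},\qquad\text{where }\delta_h=\eps^{(2A+3)^h}.
\]
Start with $i=j$. Let $\Gamma$ project onto a dyadic range of eigenvalues of $\Omega^2$ that carries weight at least $c\eps/\ell$. These eigenvalues are at most $2d^{-\eta}$, so the invariant holds, and $j\ge1$ because $\nu>1$.

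For $h\le M$, \eqref{eq:gamma} gives $\nu\ge\delta_h^{-A}$ and $\delta_h^{-A}\le d^{\eta/100}$. So we are done if \eqref{eq:indec} holds with $\zeta=\delta_h^A$. Otherwise take a violating pair with $\nu'\ge\nu''$. The left side of \eqref{eq:indec} is at most $\nu'\nu''$, so $\nu'\ge\zeta\sqrt\nu$. Replace $Y$ by $(\Gamma''/\sqrt{\nu''})\otimes Y$; we may reorder legs because $\Omega$ is symmetric. The new matrix $\xi'$ satisfies $\Tr\xi'\Gamma'\ge\delta_h\zeta\sqrt{\nu'}$.

Let the new $\Gamma$, of rank $\nu^*$, project onto the eigenvalues of $\xi'$ that are at least $\delta_h\zeta/(2\sqrt{\nu'})$. Then $\Tr\xi'\Gamma'\le\sqrt{\nu^*}+\delta_h\zeta\sqrt{\nu'}/2$, so $\nu^*\ge(\delta_h\zeta)^2\nu'/4$. Consequently $\xi'\succeq\frac14(\delta_h\zeta)^2\,\Gamma/\sqrt{\nu^*}$, and the invariant holds for $h+1$. Each step decreases $i$, so there are fewer than $M$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:witness}}

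Take the data of Lemma~\ref{lem:cluster}, and put
\[
L=\lceil\delta^{-2000}\rceil,\qquad k=L-1,\qquad N_0=L\delta^{-4},\qquad N=L\delta^{-7},\qquad N_*=L^{4^{M+2}} .
\]
Then $\delta^A\le N_*^{-2M-2}$ and $\eps^{-1000}\le L\le d^{\eta/100}$. Let $n$ be uniform in an interval that starts at $K$ and whose length is a multiple of $w$ between $\delta^3K/2$ and $\delta^3K$. Define
\[
\psi_n=J^L_{n+i-1}\mathbf 0=J_{n+i}^kJ_{n+i-1}\mathbf 0 .
\]
Let $\Phi=\Gamma/\sqrt\nu$ and $\phi=\an_{j-i}^*(Y\otimes\mathbf 0)$, with $\Gamma$ and $Y$ read as vectors. Their conjugate legs are kept as extra registers. Define $\mathsf D_r$ from $\Phi$ as in Lemma~\ref{lem:wick}(a), which applies with $\zeta=\delta^A$ by Lemma~\ref{lem:indec}.

\para{Step 1: creating the cluster commutes with cloning.}
Put
\[
u_r=J_{n+r}^k\mathsf D_r\phi,\qquad v_r=\mathsf D_r\mathbf 1_{\le N_*}J_n^k\phi,\qquad e_r^2=\E_n\|u_r-v_r\|^2 .
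\]
By Lemma~\ref{lem:local}(a), both $\E_n\|\an_1u_r\|^2$ and $\E_n\|\an_1J_n^k\phi\|^2$ are at most $N_0\le L^2$. In particular, $e_0^2\le CL^2/N_*$.

Lemma~\ref{lem:wick}(a) gives $\|v_{r+1}\|^2\le\|u_{r+1}\|^2+O(1/N_*)$. Since $\mathsf D_{r+1}=\an_1^*\mathsf D_r$, Lemma~\ref{lem:local}(b) gives
\begin{align*}
\E_n\ip{v_{r+1}}{u_{r+1}}=\E_n\ip{v_r}{\an_1u_{r+1}}
&=\E_n\ip{u_r}{\an_1u_{r+1}}+O(Le_r)\\
&=\|\mathsf D_{r+1}\phi\|^2+O(Le_r+1/N_*).
\end{align*}
Here we used $LK^{-1/11}\le1/N_*$. As $\|u_{r+1}\|=\|\mathsf D_{r+1}\phi\|$, it follows that $e_{r+1}^2\le C(Le_r+1/N_*)$. Induction gives $e_r\le L^{-4^{i+1-r}}$, and so $e_i\le L^{-4}$.

\para{Step 2: the cluster survives in $\psi_n$.}
Let $\mathcal U$ act on the first ancilla. Since $J_{n+i}^k$ is an isometry,
\[
\ip{u_i}{\mathcal U\psi_n}=\ip{\mathsf D_i\phi}{\mathcal UJ_{n+i-1}\mathbf 0}.
\]
With $J_{K+1}$ in place of $J_{n+i-1}$, the right side is $\sqrt{j!}\,\Tr\Omega(\Gamma\otimes Y)/\sqrt\nu\ge\delta$. To compare the two, project the vector defining $\zeta_u$ onto the symmetric subspace and use \eqref{eq:split}:
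\[
\|\mathbf 1_{\le M}\overline P(J_{K+u}-J_K)\mathbf 0\|\le\zeta_u(x)^{1/2}+O(u/K).
\]
From $Z_1(x)<B$ we have $\zeta_1\le B/K$ and $\sum_{u\le U}\zeta_u\le B\ell U^2/K$. So the replacement costs $O(\sqrt{\ell\delta^3})$ on average over $n$.

Next replace $u_i$ by $v_i$, at cost $L^{-4}$. Then lower the cutoff in $v_i$ from $N_*$ to $N$. By Lemma~\ref{lem:wick}(a), this costs $O(\sqrt{N_0/N})=O(\delta^{3/2})$. Hence for some $n$, the vector $\psi=\psi_n$ satisfies $|\ip{\mathsf D_i\mathbf 1_{\le N}J_n^k\phi}{\mathcal U\psi}|\ge\delta/2$. Writing $\mathbf 1=\mathbf 1_{\le N+M}$, we conclude that
\begin{equation}\label{eq:signal}
\|\langle\Phi|\,\an_i\mathbf 1\,\mathcal U\psi\|\ge c\delta .
\end{equation}

\para{Step 3: rotating the cluster.}
Let $\Xi$ be a GUE matrix on the range of $\Gamma$, normalized so that $\E\,\Xi\otimes\Xi$ is the swap divided by $\nu$. Define operators on one ancilla and on $\F$ by
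\[
G=\mathcal U^*(\Xi^{\mathsf T}\otimes I)\,\mathcal U,\qquad G'=\an_i^*\,\Xi\,\an_i\mathbf 1 .
\]
Then $\E G^2\preceq I$ and $\|\E\,G\otimes G\|\le1/\nu\le L^{-2}$. We also have $\E\,\Xi\otimes\Xi^{\mathsf T}=\Phi\Phi^*$. By \eqref{eq:signal} and the symmetry of the ancillas,
\[
\E\ip\psi{(\widehat G\otimes G')\psi}\ge cL\delta^2 .
\]
Let $\varrho$ and $\varrho'$ be the marginals of $\psi$ on the ancillas and on $\F$. For an orthonormal basis $(y_a)$ of the range of $\Gamma$, put $B_a=\langle y_a|\an_i\mathbf 1$. Then
\[
\E\|G'\|_{\varrho'}^2=\frac1\nu\Bigl\|\sum_aB_a\sqrt{\varrho'}B_a^*\Bigr\|_2^2 .
\]
Read $\mathbf 1\sqrt{\varrho'}\mathbf 1$ as a vector in the Fock space over $T\oplus\overline T$. It has norm at most one and at most $2(N+M)$ legs. The right side above is the squared norm of its image under $\langle\Phi|\an_{2i}$. By Lemmas~\ref{lem:indec} and~\ref{lem:wick}(b), this is $O(N)$.

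The second inequality in \eqref{eq:kms} and Cauchy--Schwarz now give
\[
q(\varrho)\ge cL^2\delta^4/N=cL\delta^{11}\ge2L^{0.99}.
\]
By \eqref{eq:marginal} and the continuity of $q$, we get $q(\rho_L)\ge L^{0.99}$, so $\rho$ is soft. This contradicts the hypothesis. Therefore no good vector exists, and $Z(x)\ge B\ge\rho[Z]+1$ for all $x$. \qed

\section{Soft states violate second-order optimality}\label{sec:soft}

\begin{proposition}\label{prop:soft}
Let $\rho$ be soft, and let $\sigma$ be a state on $H$. One can efficiently compute a list $\mathcal G$ of Hermitian contractions with $\Tr\sigma G=0$ that has the following property. Suppose $p(x)=\ip{x^2}{hx^2}$, where $h$ is Hermitian, supported on $S^2$, and of norm at most $3$. Suppose $\rho[p]\le3g$, and for all unit $x$ and all $G\in\mathcal G$,
\begin{equation}\label{eq:growth}
p(x)\ge0,\qquad\kappa s\,|\ip x{Gx}|\le p(x)+\kappa s^2 .
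\end{equation}
Then one can efficiently compute $Z$ with $\|Z\|\le\poly(d)$, with $\rho[Z]\le-1$, and with $Z(x)\ge0$ for all unit $x$.
\end{proposition}

\begin{proof}
Take $L$ with $q(\rho_L)\ge L^{0.99}$. Put $\beta=L^{-1/20}$, $r=\lceil\beta^{-6}\rceil$ and $\alpha=L^{-0.023}$.

\para{Step 1: the list.}
Write an optimal second moment as $\sum_{a\le d^2}G_a\otimes G_a$. Let $G=\sum_a\pm G_a$, with $O(\ell)$-wise independent signs from a sample space of size $\exp(O(\ell^2))$. The noncommutative Khintchine inequality $\E\Tr G^{2k}\le(2k)^kd$ shows that $\|G\|\le C\sqrt\ell$, except with probability $d^{-10}$. Replace the exceptions by zero, which is harmless because $\|G\|\le d^2$ always. Subtract the scalar $\Tr\sigma G$, whose mean square is at most $L^{-2}$, and divide by $O(\sqrt\ell)$. For uniform $G$ in the resulting list,
\begin{equation}\label{eq:list}
\E\|\widehat G\|_{\rho_L}^2\ge cL^{0.99}/\ell,\qquad\E|\ip y{Gx}|^2\le L^{-2}\quad\text{for unit }x,y .
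\end{equation}
Expanding in a basis of the second copy, the last bound gives, for every fixed operator $B$ on $H$ and unit $x$,
\begin{equation}\label{eq:pair}
\E\bigl\|(\langle BGx|\otimes I)hx^2\bigr\|^2\le9\|B\|^2L^{-2}.
\end{equation}

\para{Step 2: $Gx$ avoids the flat directions.}
Fix a unit $x$ with $p(x)\le s^6$, and let $\mathsf N=(I\otimes\langle x|)h(I\otimes|x\rangle)$. Then
\[
p(x+y)=p(x)+4\operatorname{Re}\ip y{\mathsf Nx}+4\ip y{\mathsf Ny}+2\operatorname{Re}\ip{y^2}{hx^2}+O(\|y\|^3+\|y\|^4).
\]
Since $p\ge0$, we have $\|\mathsf Nx\|\le Cs^3$. By \eqref{eq:growth}, $|\ip x{Gx}|\le2s$. For $\|y\|\le L$, apply \eqref{eq:growth} to the normalization of $x+sy$ and divide by $s^2$. Since $sL^3\le\kappa$, this gives
\[
\kappa\operatorname{Re}\ip y{Gx}\le C\bigl(|\ip y{\mathsf Ny}|+|\ip{y^2}{hx^2}|+\kappa\bigr).
\]
Put $\Theta=\mathrm i\beta(\mathsf N+\mathrm i\beta)^{-1}$ and $y=\beta^{-1/2}\Theta^*\Theta Gx$. The first term on the right is at most $1$. By \eqref{eq:pair}, the second has mean $O(1/(\beta L))$. As $\kappa\ge L^{-0.001}/\ell$,
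\begin{equation}\label{eq:flat}
\E\|\Theta Gx\|^2\le C\sqrt\beta/\kappa\le\alpha .
\end{equation}

\para{Step 3: an operator form of \eqref{eq:flat}.}
For an operator $W$ on $k\le L$ copies, let $\widehat W$ be $L$ times its average over all placements among $L$ copies. This agrees with the earlier definition of $\widehat G$. Let $\nabla W\in H$ be the sum, over the $k$ slots, of $Wx^k$ contracted with $x$ in all the other slots. Symmetrizing a vector whose $j$ excited copies lie among the first $k$ multiplies its squared norm by at most $(k/L)^j$. Treating $j=0$, $j=1$ and $j\ge2$ separately gives
\begin{equation}\label{eq:hoeffding}
\|\widehat Wx^L\|^2\le L^2|\ip{x^k}{Wx^k}|^2+L\|\nabla W\|^2+k^2\|W\|^2 .
\end{equation}
On copies $0,\dots,r+1$, define
\[
\mathbf N=\frac1r\sum_{j=2}^{r+1}h_{0j},\qquad W=\tfrac12\,h_{01}(\mathbf N+\mathrm i\beta)^{-1}G_0,\qquad\mathbf A=\widehat G-\widehat W .
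\]
These operators do not depend on $x$, and $(r+2)^2\|W\|^2=O(L^{0.7})$.

Let $B$ be the compression of $(\mathbf N+\mathrm i\beta)^{-1}$ to copy $0$, with the other $r$ copies in the state $x$. We have $\|(\mathbf N-\mathsf N)(y\otimes x^r)\|\le3\|y\|/\sqrt r$. The resolvent identity therefore gives $\|B-(\mathsf N+\mathrm i\beta)^{-1}\|\le C\beta$.

Any contraction of $W$ or $W^*$ in which $h_{01}$ meets $x$ in three of its four slots contains the factor $\mathsf Nx=O(s^3)$. Using also the symmetry of $h$, we find that $\ip{x^{r+2}}{Wx^{r+2}}=O(s^3/\beta)$ and
\[
\nabla W=\mathsf NBGx+O(rs^3/\beta),\qquad\nabla W^*=\tfrac12(\langle BGx|\otimes I)hx^2+O(rs^3/\beta).
\]
Thus $\nabla(G_0-W)=\Theta Gx+O(\beta)$. Combining \eqref{eq:pair}, \eqref{eq:flat} and \eqref{eq:hoeffding},
\[
Y(x):=\E\bigl[\|\mathbf Ax^L\|^2+\|\widehat W^*x^L\|^2+\alpha\|\widehat Gx^L\|^2\bigr]\le C_1L\alpha
\]
whenever $p(x)\le s^6$. For every unit $x$ we have $Y(x)\le L^3$. Hence $Z=C_1L\alpha+L^3s^{-6}p-Y$ is nonnegative on all unit vectors.

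\para{Step 4: $\rho$ violates the inequality.}
Suppose $\rho[Z]>-1$. Since $\rho[p]\le3s^{12}$, we get $\rho[Y]=O(L\alpha)$. So $\mathbf A\rho_L^{1/2}$ and $\widehat W^*\rho_L^{1/2}$ have mean squared Hilbert--Schmidt norm $O(L\alpha)$, while $\widehat G\rho_L^{1/2}$ has $O(L)$. The bound $O(L)$ then also holds for $\mathbf A^*=\widehat G-\widehat W^*$ and for $\widehat W=\widehat G-\mathbf A$. Apply the first inequality of \eqref{eq:kms} to $\mathbf A$ and to $\widehat W$. It gives
\[
\E\|\widehat G\|^2_{\rho_L}\le CL\sqrt\alpha=CL^{0.9885},
\]
which contradicts \eqref{eq:list}.
\end{proof}

\section{The algorithm and its consequences}\label{sec:alg}

\begin{theorem}[Quartic forms on the sphere]\label{thm:quartic}
Let $0\preceq Q\preceq I$ on $H\otimes H$, and put $f(x)=\ip{x^2}{Qx^2}$. One can efficiently find a unit vector $x$ with $f(x)\ge\max f-11\sqrt\eps$.
\end{theorem}

\begin{proof}
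Fix a target $v_0\ge-1$. For Hermitian $V$ with $\Tr e^{-V}\le1$ and $\|V\|\le3\ell$, put $f_V(x)=f(x)-\kappa\ip x{Vx}$. Such a $V$ is PSD, so $f_V\le f$. For $v\ge v_0$, we describe a procedure $\textsc{Refute}(V,v)$. It either \emph{halts} the whole computation with a unit vector satisfying $f(x)\ge v_0-9\sqrt\eps$, or it \emph{returns}. If it returns, then $\max f_V<v$. For $v>1$ it returns at once.

\para{Cutting planes.}
Take $D$ from Proposition~\ref{prop:dec}. A \emph{cut} against a state $\varrho$ on $S^D$ is a Hermitian $Z$ with $\|Z\|\le1$ and $\varrho[Z]\le-\mu$, such that $Z(x)\ge0$ whenever $f_V(x)\ge v$. Here $\mu=\exp(-d^{O(\eta)})$ is fixed. Given cuts $Z_1,\dots,Z_{i-1}$, we produce a cut $Z_i$ against the state proportional to $\exp(\frac\mu2\sum_{j<i}Z_j)$. By the regret bound for matrix multiplicative weights~\cite{AK}, the sum $\sum_iZ_i$ is negative definite after $O(D\ell/\mu^2)$ rounds. Then no unit vector has $f_V(x)\ge v$, and the procedure returns.

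\para{Producing a cut.}
Apply Proposition~\ref{prop:dec} to the current state, obtaining an event $E$ and a decorrelated conditional state $\rho$. It suffices to find a valid inequality $Z(x)\ge0$ that $\rho$ violates by $\exp(-d^{O(\eta)})\|Z\|$. A multiple of $E\otimes Z$ is then a cut. There are four cases.

\begin{enumerate}
\item If $\rho[f_V]<v-g$, take $Z=f_V-v$. In the remaining cases, $\rho[f]\ge\rho[f_V]\ge v-g$.

\item If $\rho$ is not spread, search an $\eps$-net of the unit sphere of $\ker P$, which has dimension at most $d^\eta$. Halt if some point has $f\ge v_0-9\sqrt\eps$. Otherwise $f\le v_0-8\sqrt\eps$ on that sphere. Replacing $x$ by its normalized projection changes $f$ by at most $2\|Px\|$. So for every unit $x$,
\[
f(x)\le v_0-7\sqrt\eps+\|Px\|^2/\sqrt\eps .
\]
The state $\rho$ violates this inequality by at least $\sqrt\eps$.

\item If $\rho$ is spread and not soft, use Theorem~\ref{thm:witness}.

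\item If $\rho$ is soft, put $\sigma=(1-g)\rho_1+gI/d$ and $V'=-\log\sigma$. Then
\[
\Tr\rho_1V'\le S(\rho_1)+2g\le\Tr\rho_1V+2g,
\]
so $p=v+g-f_{V'}$ satisfies $\rho[p]\le3g$. Compute the list $\mathcal G$ of Proposition~\ref{prop:soft}. For $G\in\mathcal G$, the Golden--Thompson inequality gives $\Tr e^{-V'\pm sG}\le\Tr\sigma e^{\pm sG}\le e^{s^2}$. We may therefore call
\[
\textsc{Refute}(V',v+g)\quad\text{and}\quad\textsc{Refute}(V'\pm sG+s^2I,\ v+g)\quad(G\in\mathcal G).
\]
If all these calls return, then \eqref{eq:growth} holds, and Proposition~\ref{prop:soft} supplies the inequality.
\end{enumerate}

\para{Running time and output.}
The recursion has depth $O(1/g)=d^{O(\eta)}$. Each call does $\exp(d^{O(\eta)})$ work and makes at most that many further calls. The total time is thus $\exp(d^{O(\eta)})$. The numerical steps are spectral computations and SDPs of this size. Every threshold can be tested up to a constant factor, and every cut has margin $\exp(-d^{O(\eta)})$, so $d^{O(\eta)}$ bits of precision suffice.

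Finally, run $\textsc{Refute}(\ell I,v_0)$ for $v_0=1,1-\eps,1-2\eps,\dots$ until a run halts. Since $f_{\ell I}=f-\eps$, no run with $v_0\le\max f-\eps$ can return. So the first run to halt has $v_0\ge\max f-2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H=\C^d\oplus\C^d$. Extend $Q$ by zero from the product of the first and second summands to $H\otimes H$. For $x=u\oplus v$, we have $f(x)=\ip{u\otimes v}{Q(u\otimes v)}$, and $\|u\|^2\|v\|^2\le1/4$ on the unit sphere. Hence $\max f=h_{\Sep}(Q)/4$, and normalizing $u$ and $v$ gives a product state of value at least $4f(x)$. Apply Theorem~\ref{thm:quartic} with $\eta$ divided by a large absolute constant, and decrease $\gamma$ by a constant factor. Bounded dimensions are handled by a net.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $\beta=0$, the error eventually exceeds $d^{-\gamma}$ for every $\gamma>0$, and Theorem~\ref{thm:main} applies. If $\beta>0$, take an NP-hard family with error $1/\poly(d)$~\cite{Gur,Gha,BT} and pad it with zeros to a polynomially larger dimension. A subexponential algorithm for the padded family would contradict ETH.
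\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
Let $\varrho$ be the given state. Run $n=d^4$ steps of online projected gradient ascent on $\{0\preceq Q\preceq I\}$, with gains $\Tr Q(\varrho-\tau_i)$. Here $\tau_i$ is the product state that Theorem~\ref{thm:main} returns for the current iterate $Q_i$. The gain at $Q_i$ exceeds the distance from $\varrho$ to the separable states by at most $d^{-\gamma}$. The regret is $O(d\sqrt n)$. By trace-distance duality, the average of the $\tau_i$ is the required state.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qma}]
Pad the proofs to dimension $d=n^C$. Running the verifier on polynomially many test states estimates its acceptance operator to any inverse-polynomial accuracy. The promise gap is $d^{-o(1)}$, so Theorem~\ref{thm:main} decides the instance.
\end{proof}

\end{document}
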